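\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\begin{center}
\LARGE A Short Proof that the Mean Minimizes\\
Expected Functional Bregman Divergence
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\emph{A short proof is given of the theorem of Frigyik, Srivastava and
Gupta that a minimizer of the expected functional Bregman divergence
must be the mean. After a tangent is subtracted from the generating
functional, one convexity inequality shows that the mean exists, and
one evaluation shows that it is the minimizer. The expected divergence
is never differentiated, and no moment condition is assumed. The
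well-known short argument by bias--variance decomposition presupposes
the mean. An example shows that its existence is a real part of the
theorem, and is the part that needs strong positivity.}

\section{Overview}
For a random vector, the expected Bregman divergence to a point is
smallest when that point is the mean \cite{BGW,BMDG}. The underlying
idea appears in Savage's work on scoring rules \cite{Savage}. Frigyik,
Srivastava and Gupta extended the result to random functions
\cite[Theorem 3.1, also called II.1]{FSG}. Their proof computes the
first and second variations of the expected divergence, using three
derivatives of the generating functional $\phi$.

The simplest earlier argument that we know is that of Banerjee et al.\
\cite{BGW,BMDG}, carried out for Hilbert spaces by Tsuchida and Nielsen
\cite[Section 3.2]{TN}. It expands a difference of two expected
divergences and regroups the terms into the bias--variance decomposition
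\begin{equation}\label{eqn:known}
E\,d_\phi[F,g]=E\,d_\phi[F,E[F]]+d_\phi[E[F],g].
\end{equation}
This argument starts from the mean: in \cite{TN}, both $E\norm{F}$ and
$E|\phi[F]|$ are assumed finite. Neither condition is in the statement
of the theorem in \cite{FSG}, although the proof there assumes along the
way that the mean exists.

In this paper we prove the theorem as stated. We subtract from $\phi$
its tangent at the candidate minimizer, a standard normalization that
leaves the divergence unchanged (see \cite[Theorem 4.1]{Ovcharov}). The
comparison with the mean can then be read off the definition of the
divergence, with nothing to regroup. That step is a shorter derivation
of (\ref{eqn:known}), and we claim no novelty for the identity. If the
existence of the mean is granted, this shortening is our only
simplification of the earlier argument. What we have not seen elsewhere
is the one-inequality proof that the mean exists, and the example
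showing that the theorem fails without the hypothesis used for it.

Section 2 gives the definitions and two examples. Section 3 states the
theorem, and Section 4 discusses what its proof uses. The textbook facts
that we need are listed in Appendix A. Appendix B contains the proofs,
which use no result of \cite{FSG} and do not assume (\ref{eqn:known}).

\section{Functional Bregman Divergence}
Fix a Borel measure $\nu$ on $\Real^d$ and an exponent
$1\le p\le\infty$. Write $\norm{\cdot}$ for the norm of $L^p(\nu)$, and
$\A$ for the closed convex cone of its non-negative elements. The
following notions are those of \cite{FSG}.

\begin{definition}[Divergence and Strong Positivity]\label{def:bregman}
A strictly convex functional $\phi\in\mathcal{C}^2(L^p(\nu);\Real)$,
with Fr\'echet derivatives $\delta\phi$ and $\delta^2\phi$, generates
the divergence
\begin{equation}\label{eqn:def}
d_\phi[f,g]=\phi[f]-\phi[g]-\delta\phi[g;f-g].
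\end{equation}
We call $\delta^2\phi$ strongly positive at $g$ if, for some $k>0$,
\begin{equation*}
\delta^2\phi[g;a,a]\ge k\norm{a}^2\qquad\mbox{for all }a\in\A.
\end{equation*}
\end{definition}

The constant $k$ may depend on $g$, and only non-negative directions $a$
are constrained.

\subsection{Examples}\label{sec:examples}
Take $p=1$ and let $\nu$ be counting measure on $\{1,2,\ldots\}$, so
that the space is $\ell^1$. Let $e_n$ be the indicator of $\{n\}$.

\subsubsection{Weighted Squared Increments}
The quadratic form
\begin{equation*}
\phi_0[f]=\sum_{i\ge1}4^{-i}\bigl(f(i)-f(i+1)\bigr)^2
\end{equation*}
is at most $\norm{f}^2/3$, so it is infinitely differentiable. It
vanishes only at $f=0$, since no other constant sequence is summable.
Hence it is strictly convex, and $d_{\phi_0}[f,g]=\phi_0[f-g]$. Its
second derivative is not strongly positive, because $\phi_0[e_n]\to0$.

\subsubsection{Adding Squared Bias}
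The functional $\phi_1[f]=\phi_0[f]+\bigl(\sum_i f(i)\bigr)^2$ has a
strongly positive second derivative, with $k=2$. Nevertheless
$d_{\phi_1}[e_n,e_{n+1}]\to0$ while $\norm{e_n-e_{n+1}}=2$. Thus strong
positivity does not give a bound $d_\phi[f,g]\ge c\norm{f-g}^2$ with
$c>0$, and the existence of the mean cannot be obtained that way.

\section{Minimum Expected Bregman Divergence}
By a random function $F$ we mean a Borel measurable random element of
$\A$ with separable range. Its mean $E[F]$ is the Bochner integral. Put
\begin{equation*}
J[g]=E\,d_\phi[F,g]\in[0,\infty],\qquad g\in\A.
\end{equation*}

\begin{theorem}[The Mean Exists and Is the Minimizer]\label{thm:main}
Let $\phi$ be as in Definition \ref{def:bregman}, with $\delta^2\phi$
strongly positive at each point of $\A$, and suppose that $J$ is not
identically infinite. Then $E[F]$ exists, lies in $\A$, and is the
unique minimizer of $J$ on $\A$.
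\end{theorem}

The theorem of \cite{FSG} is the case where $p=1$,
$\phi\in\mathcal{C}^3$, and $F$ has a distribution $P(f)\,dM$ on a
finite-dimensional manifold $M$ of functions. (Such a manifold is
separable, as is all of $L^1(\nu)$ when $\nu$ is $\sigma$-finite.) It
asserts that if $g^*=\arg\inf_{g\in\A}J[g]$ exists, then
$g^*=\int_M fP(f)\,dM$. The existence of $g^*$ rules out
$J\equiv\infty$, for in that case all functions tie and the $\arg\inf$
singles out none of them. So Theorem \ref{thm:main} contains that
result. It also shows that $g^*$ exists whenever $J\not\equiv\infty$.

Strong positivity plays no part in (\ref{eqn:known}), so one might
expect it to be superfluous. It is not.

\begin{proposition}[Strong Positivity Cannot Be Dropped]\label{prop:example}
In the setting of Section \ref{sec:examples}, let $\phi=\phi_0$, and let
$F=2^ne_n$ with probability $2^{-n}$ for $n\ge1$. Then $J$ is finite
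everywhere and its unique minimizer on $\A$ is $g^*=0$, whereas
$E[F(i)]=1$ for every $i$.
\end{proposition}

The values of this $F$ form a zero-dimensional manifold, with counting
measure as $dM$, so every other hypothesis of \cite{FSG} holds. An
argument that uses only smoothness and strict convexity therefore cannot
prove the theorem as stated.

\section{Further Discussion}
The proof does not use the manifold, the third derivative,
differentiation under an integral, or optimality conditions from the
calculus of variations. In particular, a minimizer on the boundary of
$\A$ needs no separate treatment.

The second derivative serves only to show that $E\norm{F}<\infty$. When
this is already known, Step 2 of the proof can be skipped, and $\phi$
need only be strictly convex and once differentiable. This covers the
Bayesian estimation of a probability density in $L^1(\nu)$, where
$\norm{F}=1$.

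Step 2 adapts a familiar principle: a convex function that rises by a
fixed amount on a sphere about its minimizer grows at least linearly
(compare the modulus of total convexity in \cite{BI}). Here the rise is
given only in non-negative directions, and $f-g$ need not be one. The
auxiliary point $2g$ lets us use the direction $f$ instead.

\section*{Appendix A: Relevant Results from Functional Analysis}

\noindent\textbf{Taylor's formula} \cite[Chapter I]{Cartan}. If $\phi$
is a $\mathcal{C}^2$ functional on a Banach space, then as
$\norm{a}\to0$,
\begin{equation*}
\phi[g+a]-\phi[g]-\delta\phi[g;a]
=\tfrac12\delta^2\phi[g;a,a]+o(\norm{a}^2).
\end{equation*}

\noindent\textbf{The mean} \cite[Chapter II]{DU}. Let $F$ be a Borel
measurable random element of a Banach space, with separable range and
$E\norm{F}<\infty$. Then $m=E[F]$ exists, and $E\,L[F-m]=0$ for every
bounded linear functional $L$. Moreover, $m$ lies in every closed convex
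set that contains the values of $F$.

\section*{Appendix B: Proofs}

\subsection*{Proof of Theorem \ref{thm:main}}
Take any $g\in\A$ with $J[g]<\infty$.

\medskip\noindent\emph{Step 1: Subtract the tangent at $g$.}
For $f\in L^p(\nu)$ put
\begin{equation*}
\psi[f]=\phi[f]-\phi[g]-\delta\phi[g;f-g],
\qquad\mbox{so that}\quad J[g]=E\,\psi[F].
\end{equation*}
Affine terms cancel in (\ref{eqn:def}), so $d_\psi=d_\phi$. The
functional $\psi$ is strictly convex, and its value and derivative
vanish at $g$. A critical point of a strictly convex functional is its
unique minimizer, so $\psi[f]>0$ for $f\ne g$.

\medskip\noindent\emph{Step 2: The mean exists.}
By Taylor's formula and strong positivity, there are $r,c>0$ such that
$\psi[g+a]\ge c$ whenever $a\in\A$ and $\norm{a}=r$: take $r$ small and
$c=kr^2/4$. If $f\in\A$ and $\norm{f}\ge2r$, then
$t=r/\norm{f}\le\frac12$, and convexity gives
\begin{equation*}
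c\le\psi[g+tf]=\psi\bigl[tf+t(2g)+(1-2t)g\bigr]
\le t\bigl(\psi[f]+\psi[2g]\bigr).
\end{equation*}
Hence $\norm{f}\le2r+\frac rc\bigl(\psi[f]+\psi[2g]\bigr)$ for every
$f\in\A$. Since $E\,\psi[F]<\infty$, we get $E\norm{F}<\infty$. So
$m=E[F]$ exists and lies in $\A$.

\medskip\noindent\emph{Step 3: The mean does better than $g$.}
A bounded linear functional of $F-m$ has mean zero, so
\begin{equation*}
J[m]=E\bigl(\psi[F]-\psi[m]-\delta\psi[m;F-m]\bigr)=J[g]-\psi[m].
\end{equation*}
Thus $J[m]$ is finite, and $J[m]<J[g]$ unless $g=m$. Since $g$ was any
point of $\A$ at which $J$ is finite, $m$ is the unique minimizer. \qed

\subsection*{Proof of Proposition \ref{prop:example}}
The variable $F(i)$ equals $2^i$ with probability $2^{-i}$ and is zero
otherwise, so $E[F(i)]=1$. Because $F(i)F(i+1)=0$, the increment
$D_i=F(i)-F(i+1)$ has mean zero and second moment
$2^i+2^{i+1}=3\cdot2^i$. Taking expectations term by term in a series of
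non-negative terms,
\begin{align*}
J[g]&=\sum_{i\ge1}4^{-i}\,E\Bigl[\bigl(D_i-g(i)+g(i+1)\bigr)^2\Bigr]\\
&=\sum_{i\ge1}4^{-i}\Bigl(3\cdot2^i+\bigl(g(i)-g(i+1)\bigr)^2\Bigr)
=3+\phi_0[g].
\end{align*}
This is finite for all $g\in\A$, and is smallest exactly at $g=0$. \qed

\end{document}
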